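# The Return Distribution of a Markov Decision Process in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the distribution of the discounted return is, up to polylogarithmic factors, no harder to compute than its mean. Consider a fixed policy in a finite Markov Decision Process with $m$ transitions and effective horizon $H$. For all initial states at once, we compute the distribution function of the return with relative error $\varepsilon$, down to probability $\delta$, at resolution $h$. The algorithm makes $\mathrm{poly}(1/\varepsilon,\log(H/\delta h))$ ordinary policy evaluations on auxiliary chains and runs in expected time $m\cdot\mathrm{poly}(1/\varepsilon,\log(mH/\delta h))$. No mixing, reversibility or smoothness is assumed. In the same time we obtain confidence intervals of level $1-\delta$ that are at most $2h$ longer than the shortest intervals of level $1-(1-\varepsilon)\delta$.

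## 1 INTRODUCTION

An agent that is deployed once receives one realization of its return. A guarantee for that agent must therefore concern the tails of the return, and a confidence interval (CI) is the usual way to state one.

For Markov Decision Processes (MDPs) with a known model, there are two routes to such a guarantee. Distributional reinforcement learning (DRL) approximates the whole law of the return [Bellemare et al., 2023]. It can be made accurate, but its cost grows polynomially with the horizon. The second route uses only statistics of the value function. Sayedana et al. [2024] write the return as its mean plus a martingale of value innovations and apply Azuma's inequality. Anonymous [2026] extends this to general state spaces and Bernstein-type bounds, and proposes the resulting CIs as a cheap alternative to DRL.

These cheap intervals can be far too long. Suppose that the first transition leads, with probability $\delta/2$, to an absorbing state with reward $-1$, and that all other rewards are zero. A single point is then a valid CI, while the Azuma and Bernstein intervals have length at least of order $1/(1-\gamma)$.

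We ask whether one must choose between accuracy and cost. Rowland et al. [2024] proved that, in Wasserstein distance, the return distribution needs essentially no more *samples* than the value function. We prove a counterpart for *computation*. Value innovations remain the main tool. Here they serve to reduce the Fourier transform of the return to a small number of ordinary Bellman equations.

**Contributions:** We reduce distributional policy evaluation, with relative error in the tails, to polylogarithmically many ordinary policy evaluations (Theorem 1). This gives a nearly linear time algorithm (Theorem 2) and nearly shortest CIs at the same cost (Corollary 1). To our knowledge, no earlier method is both nearly linear in the model size and subpolynomial in the horizon, even for constant $\varepsilon$, $\delta$ and $h$.

**Notation:** We write $\mathbb P_s$ and $\mathbb E_s$ for a chain started at $s$, and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is the sup-norm or the matrix norm it induces. Constants in $O(\cdot)$ are absolute.

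## 2 PROBLEM FORMULATION

### 2.1 DESCRIPTION OF ENVIRONMENT

Fix a deterministic stationary policy $\pi$ in an MDP with finite state space $\mathcal S$. It induces the following objects.

- A Markov chain $\{S_t\}$ with natural filtration $\{\mathcal F_t\}$. Its transition matrix $P$ has $m$ nonzero entries.
- A reward function $r:\mathcal S\to[-1,1]$.

The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The return process, its limit and the distribution function of the limit are
$$R_T=\sum_{t=0}^{T-1}\gamma^t r(S_t),\qquad R=\lim_{T\to\infty}R_T,\qquad F(s,x)=\mathbb P_s(R\le x).$$
The value function is $V^\pi(s)=\mathbb E_s R$.

The accuracy parameters are $\varepsilon,\delta,h\in(0,1/2]$. Put $\Lambda=\log\frac{H}{\varepsilon\delta h}$. Throughout, **$\mathrm{poly}$ denotes a quantity bounded by $C(\Lambda/\varepsilon)^C$ for an absolute constant $C$.**

We count operations on real numbers. Elementary functions, comparisons, and rounding of numbers of magnitude at most $\exp(\mathrm{poly})$ have unit cost.

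### 2.2 COST OF THE VALUE FUNCTION

**Definition 1.** *A policy evaluation of size $m'$ and accuracy $\xi$ receives a vector $g$ and a nonnegative square matrix $A$ whose row sums are at most $\gamma$. The matrix has at most $m'$ rows and at most $m'$ nonzero entries. The evaluation returns a vector within $\xi\|g\|$ of $(I-A)^{-1}g$.*

This is the computation of the value function of a $\gamma$-discounted chain with reward $g$, where any missing probability leads to an absorbing state with zero reward.

## 3 MAIN RESULTS

We first state the reduction and its running time. We then derive CIs and treat finite horizons.

### 3.1 THE RETURN DISTRIBUTION

**Theorem 1.** *There is a deterministic algorithm that returns, for every $s\in\mathcal S$, a nondecreasing step function $\hat F(s,\cdot)$ with $\mathrm{poly}$ steps such that*
$$(1-\varepsilon)F(s,x-h)-\delta\ \le\ \hat F(s,x)\ \le\ F(s,x)\qquad\text{for all }x\in\mathbb R. \tag{1}$$
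*It uses $\mathrm{poly}$ policy evaluations, each of size $m\cdot\mathrm{poly}$ and accuracy $\exp(-\mathrm{poly})$, and $m\cdot\mathrm{poly}$ further operations.*

See Appendices B.1–B.6 for the proof. Applying the theorem to $-r$ gives the same guarantee for the upper tail.

**Theorem 2.** *A randomized algorithm computes functions satisfying (1) in expected time*
$$m\cdot\Big(\frac1\varepsilon\log\frac{m}{(1-\gamma)\,\delta h}\Big)^{O(1)}.$$
*Only its running time is subject to chance: (1) always holds.*

See Appendix B.7 for the proof.

**Remark 1.** Polylogarithmic dependence on $1/\varepsilon$ should not be expected. A layered chain with $O(n)$ states can have a return proportional to $\sum_{i\le n}a_iB_i$, where the $B_i$ are fair bits and the $a_i$ are given integers. With exponentially small $\varepsilon,\delta,h$, the guarantee (1) counts knapsack solutions exactly, which is #P-hard.

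### 3.2 NEARLY SHORTEST CONFIDENCE INTERVALS

**Corollary 1.** *In the time of Theorem 2 one can compute, for every $s$, a threshold $x_s$ and a closed interval $I_s$ with the following properties.*

1. *$\mathbb P_s(R<x_s)\le\delta$. Moreover, $x_s\ge x-h$ for every $x$ with $\mathbb P_s(R<x)\le(1-\varepsilon)\delta$.*
2. *$\mathbb P_s(R\notin I_s)\le\delta$. Moreover, $|I_s|\le|I|+2h$ for every interval $I$ with $\mathbb P_s(R\notin I)\le(1-\varepsilon)\delta$.*

See Appendix B.8 for the proof.

### 3.3 THE RETURN PROCESS AT A FINITE TIME

**Corollary 2.** *For $T\ge1$, Theorems 1 and 2 and Corollary 1 hold for $R_T$, with $m$ replaced by $m(T+1)$. Given $V^\pi$, they also hold for $R_T+\gamma^TV^\pi(S_T)$.*

See Appendix B.9 for the proof. For comparison, backward induction takes order $mT$ operations to compute the mean of $R_T$.

## 4 OUTLINE OF THE ALGORITHM

The algorithm starts at a resolution coarser than the range of the return. Each of its $O(\Lambda)$ stages refines the resolution by a factor between $2$ and $4$.

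The event $\{R\le x\}$ says that the return from time $t$ onward is at most $X_t=(x-R_t)/\gamma^t$. After about $H$ steps, discounting has magnified all distances by a constant factor. A fine question at time $0$ thus becomes a coarse question about $(S_t,X_t)$, which the previous stage has answered. The difficulty is to cross these $H$ steps at polylogarithmic cost. We do this in three steps.

**Few windows matter.** At each state, only $\mathrm{poly}$ windows at the current resolution carry a noticeable fraction of the mass to their left. Elsewhere the coarser answer is already accurate.

**A small chain follows these windows.** Rounding $X_t$ to a window at every step would accumulate errors. We instead keep the rounding moves as the rewards of an auxiliary chain, called the *follower*. We then add a small stopping probability that makes its value function bounded. The distance between $X_t$ and the follower is then given by an exact formula in the follower's value innovations, whose total variance is $\mathrm{poly}$.

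**Martingale phases are cheap.** The Fourier transform of that distance solves a Bellman equation with complex weights. We cut the trajectory into $\mathrm{poly}$ pieces, each of small quadratic variation. On each piece a Taylor series converges geometrically, and its coefficients are ordinary value functions.

## 5 DISCUSSION ON THE RESULTS

### 5.1 PRACTICAL IMPLICATIONS

Anonymous [2026] asks for a threshold that the return of a trained agent will exceed with high probability. For a known finite model, Corollary 1 gives essentially the best such threshold. Its cost is polylogarithmic in the failure probability, whereas plain simulation needs order $1/\delta$ trajectories from each initial state.

Our results concern computational complexity. The exponent in $\mathrm{poly}$ is large, we have not optimized it, and we do not claim that the algorithm is practical as it stands. We do not analyze bit complexity. We also do not treat policy optimization, or the continuous state spaces covered by Anonymous [2026].

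### 5.2 RELEVANT WORK

**Distributional RL:** Categorical methods, including the direct fixed-point method of Rowland et al. [2024], need at least order $H/h$ atoms per state to reach resolution $h$. Methods with adaptive atoms [Bellemare et al., 2023, Gerstenberg et al., 2024] iterate a $\gamma$-contraction, which takes order $H$ sweeps. Bellman equations for moments and for characteristic functions appear in Sobel [1982] and Farahmand [2019], respectively.

**Approximate counting and verification:** The closest guarantees with relative error come from approximate knapsack counting [Gopalan et al., 2010, Štefankovič et al., 2012]. The first of these papers covers finite-horizon Markov sources. A direct adaptation to (1) unrolls about $H$ steps and stores about $H/\varepsilon$ breakpoints per state. It costs $mH^2/\varepsilon$ up to logarithms. We borrow the geometric rounding of distribution functions from these works. Quantile and threshold queries are also studied by Ummels and Baier [2013], Randour et al. [2015] and Bertrand et al. [2026].

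**Tools:** Nearly linear time policy evaluation follows from Cohen et al. [2018] and Ahmadinejad et al. [2019], and we use it as a black box. The innovation decomposition is that of Sayedana et al. [2024] and Anonymous [2026]. Tracking $X_t$ is classical [White, 1993]. Lemma 1 is the John–Nirenberg argument for martingales [Garsia, 1973]. The exponential inequality in Lemma 2 is of the self-normalized type used by Bercu and Touati [2008]. Our random clock is a discrete form of the randomized horizon of Carr [1998].

## 6 CONCLUSION

In a finite MDP, the return distribution of a policy can be computed with relative error in its tails from polylogarithmically many value functions. Nearly shortest CIs therefore have the same nearly linear complexity as the mean. It remains open whether the overhead can be made small enough for practice, and whether optimizing a quantile reduces in a similar way to optimizing a mean.

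# Proofs

## A BACKGROUND ON MARTINGALES

### A.1 MAXIMAL INEQUALITIES

We use three standard inequalities for a martingale $\{Y_t\}$ and $a>0$.

- (Doob) If $Y_t\ge0$, then $\mathbb P(\sup_tY_t\ge a)\le \mathbb E Y_0/a$.
- (Kolmogorov) $\mathbb P(\sup_t|Y_t|\ge a)\le\sup_t\mathbb EY_t^2/a^2$.
- (Freedman [1975]) Suppose $Y_0=0$, the increments are bounded by $1$ in absolute value, and the predictable variation up to time $T$ is at most $v$. Then $\mathbb P(\max_{t\le T}|Y_t|\ge a)\le2\exp(-a^2/(2v+2a/3))$.

**Lemma 1.** *Let $a_0,b_0>0$. Let $\{Y_t\}$ be adapted to a filtration $\{\mathcal G_t\}$, with $Y_0=0$ and $Y_t-Y_{t-1}\le b_0$. Suppose that $\mathbb P(\sup_{t'>t}Y_{t'}-Y_t>a_0\mid\mathcal G_t)\le4/5$ for every $t$. Then $Y^*=\sup_tY_t$ satisfies, for all integers $j\ge1$,*
$$\mathbb P\big(Y^*>j(a_0+b_0)\big)\le(4/5)^j,\qquad \mathbb EY^*\le5(a_0+b_0),\qquad \mathbb E(Y^*)^2\le45(a_0+b_0)^2.$$

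*Proof.* Let $T_0=0$, and let $T_l$ be the first $t>T_{l-1}$ with $Y_t-Y_{T_{l-1}}>a_0$. Then $\mathbb P(T_j<\infty)\le(4/5)^j$, and $Y_t\le j(a_0+b_0)$ for all $t\le T_j$. Summing the tail bound gives the two moment bounds. □

### A.2 BELLMAN EQUATIONS WITH MARTINGALE PHASES

**Lemma 2.** *Let $\{Z_t\}$ be a finite chain whose transition matrix $Q$ has $m'$ nonzero entries. Let $N_t=N(Z_{t-1},Z_t)$ satisfy*
$$\mathbb E_zN_1=0,\qquad \mathbb E_z\sum_{t\ge1}\gamma^{2t}N_t^2\le B^2\qquad\text{for all }z.$$
*Let $a\in[0,\gamma^2]$, $\theta\in\mathbb R$, $\xi\in(0,1/2]$, and $n_0=\lceil1+8\theta^2B^2\rceil$. For a complex vector $g$, the solution of*
$$\psi(z)=g(z)+a\,\mathbb E_z\big[e^{i\theta N_1}\psi(Z_1)\big]$$
*can be computed within $\xi\|g\|$. This takes $O(n_0\log^2(n_0H/\xi))$ exact policy evaluations of size $m'$ and $O(m'n_0\log^3(n_0H/\xi))$ further operations.*

*Proof.* Put $p(z,z')=\exp\big(-2\theta^2(N(z,z')^2+\mathbb E_zN_1^2)\big)$. For $v\in\mathbb C$, define the following matrices, with all products taken entrywise:
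$$A(v)=aQ\,p\,e^{v\theta N},\qquad C=aQ\,(1-p)\,e^{i\theta N}.$$
The equation becomes $\psi=g+A(i)\psi+C\psi$.

**Part 1: Inverting $I-A(i)$.** For real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. This follows from $\log(1+y)\ge y-y^2/2$ when $y\ge0$, and from $e^y\le1+y+y^2/2$ when $y\le0$.

Let $|v|\le2$ and $Y=\mathrm{Re}(v)\,\theta N_1$. The absolute sum of row $z$ of $A(v)$ is at most
$$a\,\mathbb E_z\big[e^{Y-Y^2/2}\big]e^{-\mathbb E_zY^2/2}\le a\big(1+\mathbb E_zY^2/2\big)e^{-\mathbb E_zY^2/2}\le a.$$
Hence $\Phi(v)=(I-A(v))^{-1}$ is analytic near the disc $|v|\le2$ and has norm at most $H$ on it. By Cauchy's estimate, its Taylor coefficients satisfy $\|\Phi_l\|\le H2^{-l}$. So $\tilde\Phi=\sum_{l\le l_0}i^l\Phi_l$ is within $\xi'=H2^{-l_0}$ of $\Phi(i)$.

Let $A_l=aQ\,p\,(\theta N)^l/l!$ be the Taylor coefficients of $A(v)$. For any vector $g'$,
$$(I-A_0)\Phi_0g'=g',\qquad (I-A_0)\Phi_lg'=\sum_{l'=1}^{l}A_{l'}\Phi_{l-l'}g'.$$
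The matrix $A_0$ is nonnegative with row sums at most $\gamma$. Separating real and imaginary parts, we can apply $\tilde\Phi$ to a vector with $2(l_0+1)$ policy evaluations.

**Part 2: Iterating.** Put $\Theta=\Phi(i)C$, so that $\psi=\Phi(i)g+\Theta\psi$. Entrywise, $|\Theta|\le\bar\Theta:=(I-A_0)^{-1}|C|$.

Run the chain, killing it with probability $1-a$ before each step, and mark each transition with probability $1-p$. Then $(\bar\Theta^n\mathbf 1)(z)$ is the probability of seeing at least $n$ marks. The expected number of marks is
$$\sum_{t\ge1}a^t\,\mathbb E_z\big[1-p(Z_{t-1},Z_t)\big]\le4\theta^2\sum_{t\ge1}a^t\,\mathbb E_zN_t^2\le4\theta^2B^2.$$
Therefore $\|\Theta\|\le1$, and $\|\Theta^{n_0}\|\le1/2$ by Markov's inequality.

Take $n=n_0\lceil\log_2(2H/\xi)\rceil$. Since $\|\psi\|\le H\|g\|$, the sum $\sum_{l<n}\Theta^l\Phi(i)g$ is within $\xi\|g\|/2$ of $\psi$.

Finally, replace $\Phi(i)$ by $\tilde\Phi$ and $\Theta$ by $\tilde\Theta=\tilde\Phi C$. If $n\xi'\le1$, then $\|\tilde\Theta^l\|\le3$ and $\|\tilde\Theta^l-\Theta^l\|\le3l\xi'$ for $l<n$. The sum thus changes by at most $3n^2H\xi'\|g\|$. Choose the least $l_0$ for which $\xi'\le\xi/(6n^2H)$. □

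## B PROOF OF THE MAIN RESULTS

### B.1 PRELIMINARY RESULTS

Set $\eta=c_*\varepsilon/\Lambda^3$ for a small absolute constant $c_*$, and set $\ell=1+\log(2/\delta)$. Let $\varphi(u)=\min\{1,(u+2)_+\}$. For $\nu\in[0,1/4]$ and $w>0$, define
$$k^+_\nu(u)=\varphi(u+\nu)\,\mathbb 1\{u\le1+\nu\},\qquad k^-_\nu(u)=(\varphi(u)-\nu)\,\mathbb 1\{u\le1-\nu\},$$
$$K^\pm_{\nu,w}(s,x)=\mathbb E_s\,k^\pm_\nu\Big(\frac{R-x}{w}\Big).$$
These are upper and lower versions of the mass in a window around $x$. The negative part of $k^-_\nu$ permits an error proportional to the mass on the left of the window.

**Lemma 3.**

1. *$K^\pm_{\nu,w}$ is nondecreasing in $w$.*
2. *If $\nu+\eta\le1/4$, $|t-1|\le\eta/8$ and $|y|\le\eta w/2$, then*
$$K^-_{\nu+\eta,\,tw}(s,x)\le K^-_{\nu,w}(s,x+y),\qquad K^+_{\nu,w}(s,x+y)\le K^+_{\nu+\eta,\,tw}(s,x).$$

*Proof.* Both kernels are nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. This gives the first claim.

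For the second, let $u'=tu-y/w$. We must show that $k^-_{\nu+\eta}(u)\le k^-_\nu(u')$ and $k^+_\nu(u')\le k^+_{\nu+\eta}(u)$.

If $|u|\le3$, then $|u'-u|\le\eta$. Both inequalities follow because $\varphi$ is nondecreasing and $1$-Lipschitz, and $k_\nu^-\ge0$ on $[0,\infty)$.

If $|u|>3$, then $u'$ has the sign of $u$ and $|u'|>11/4$. All four values are then $0$, except that for negative $u$ the first inequality reads $-\nu-\eta\le-\nu$. □

**Definition 2.** *A sketch at scale $w$ with errors $(\nu,\mu)$ is a pair of nonnegative functions $(f,\hat F)$ on $\mathcal S\times\mathbb R$ such that*
$$K^-_{\nu,w}(s,x)-\nu\delta\le f(s,x)\le K^+_{\nu,w}(s,x), \tag{2}$$
$$(1-\mu)F(s,x-2\nu w)-\mu\delta\le\hat F(s,x)\le F(s,x). \tag{3}$$
*For each $s$, the function $f(s,\cdot)$ is constant on the left-closed cells of the grid $(\eta w/2)\mathbb Z$ and is nonzero on at most $\mathrm{poly}$ cells. The function $\hat F(s,\cdot)$ is a nondecreasing step function with $\mathrm{poly}$ steps.*

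**Proposition 1.** *Suppose we are given a sketch at scale $w$ with errors $(\nu,\mu)$, where $\mu\le1/2$ and $\nu':=\nu+(\ell+3)\eta\le1/4$. With the resources allowed in Theorem 1, one can compute a sketch at scale $\rho w$, for some $\rho\in(1/4,1/2]$, with errors $(\nu',\mu+11\nu')$. The bound on its size does not depend on the size of the given sketch.*

Appendices B.2–B.5 prove this proposition. They do not use the bound $|r|\le1$, so we rescale the rewards and assume $w=1$. For a large absolute constant $C_*$, put
$$j=\Big\lceil C_*\log\frac{H}{\eta\delta}\Big\rceil,\qquad b=8\Big(\frac{52j}{\eta}+1\Big).$$

### B.2 THE FOLLOWER

The numbers $\delta,2\delta,4\delta,\dots$ are called *levels*. Let $L(s,x)$ be the largest level not exceeding $\delta+\hat F(s,x)$. By (3) and (2),
$$\tfrac14\big(\delta+F(s,x-1)\big)\le L(s,x)\le\delta+F(s,x), \tag{4}$$
$$f(s,x)\le\mathbb P_s(x-3<R\le x+2). \tag{5}$$

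A *live state* is a triple $z=(s,c,a)$ in which $c$ is a grid point, $a$ is a level, and
$$L(s,c)\le a\le f(s,c)/\eta.$$
We add one absorbing state $\dagger$.

Suppose the follower is at $(s,c,a)$ and the original chain moves to $s'$. Put $\tilde c=(c-r(s))/\gamma$. Let $c'$ be the smallest grid point such that
$$c'\ge\tilde c-1\qquad\text{and}\qquad f(s',c')\ge\eta\max\{a,L(s',c')\}. \tag{6}$$
If $c'$ exists and $c'\le\tilde c+b$, the follower moves to the live state $(s',c',\max\{a,L(s',c')\})$. Its *hop* is then $d=c'-\tilde c\in[-1,b]$. Otherwise it moves to $\dagger$. Transitions into $\dagger$ have hop $0$.

This defines a Markov chain $Z_t$, written $(S_t,c_t,a_t)$ while it is live. Let $d_t$ be its hops and let $D_t=\sum_{l=1}^t\gamma^ld_l$. While $Z_t$ is live,
$$R_t+\gamma^tc_t=c_0+D_t. \tag{7}$$

**Lemma 4.** *There are at most $\mathrm{poly}$ live states for each $s$, so the follower can be built in time $m\cdot\mathrm{poly}$. From any live state,*
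$$\mathbb P\big(\inf_tD_t<1-b/8\big)\le(4/5)^j,\qquad \mathbb E\sup_t(-D_t)\le b,\qquad \mathbb E\big(\sup_t(-D_t)\big)^2\le45b^2.$$

*Proof.* If $(s,c,a)$ is live, (4) and (5) give
$$\delta+F(s,c+2)\ge(1+\eta/4)\big(\delta+F(s,c-3)\big).$$
So at most $O(\ell/\eta)$ such points $c$ can be at mutual distance $5$ or more, and there are $O(\ell/\eta^2)$ in total. The level lies in $[\delta,1/\eta]$. This proves the first claim.

Start from $(s,c,a)$ and put $n=\lceil48/\eta\rceil$. For $l=3,\dots,n+2$, let
$$I_l=[c-l-1,\,c-l),\qquad I_l'=(c-l-4,\,c-l+2].$$
Suppose $Z_t$ is live and $c+D_t\in I_l$. By (5) and (7),
$$\mathbb P(R\in I_l'\mid\mathcal F_t)\ge f(S_t,c_t)\ge\eta a_t\ge\eta a.$$
By Doob's inequality, this happens for some $t$ with probability at most $\mathbb P_s(R\in I'_l)/(\eta a)$.

The intervals $I_l'$ lie in $(-\infty,c-1]$ and cover each point at most six times. Also $F(s,c-1)\le4a$ by (4). Hence the expected number of intervals $I_l$ that are visited is at most $24/\eta$.

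Downward steps of $D_t$ have size at most $1$. So if $D_t<-(n+2)$ for some $t$, all $n$ intervals are visited. This has probability at most $1/2$.

After any time $t$, the further displacement is $\gamma^t$ times the displacement of a follower started at $Z_t$. Lemma 1 therefore applies to $-D_t$, with $a_0+b_0=n+3\le52/\eta$. □

### B.3 STOPPING THE FOLLOWER

The follower may still drift far upward. We remove this drift by stopping it, in a way that rarely affects paths with small displacement.

Let $\kappa$ assign a probability to each live state. At each time $t\ge0$ at which $Z_t$ is live, toss an independent coin with heads probability $\kappa(Z_t)$. Let $\zeta\le\infty$ be the time of the first heads, and put $V_\kappa(z)=\mathbb E_zD_\zeta$. Then $V_\kappa(\dagger)=0$ and
$$V_\kappa=(1-\kappa)\tilde V_\kappa,\qquad \tilde V_\kappa(z)=\gamma\,\mathbb E_z\big[d_1+V_\kappa(Z_1)\big].$$
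So $V_\kappa$ is given by one policy evaluation.

Let $T^*$ be the first $t$ such that $\gamma^t<1/8$ or $D_t\notin[1-b/8,\,1]$. Note that $T^*\le3H$.

**Lemma 5.** *With $O(\log^2H)$ policy evaluations, each accurate to within $1$, one can compute $\kappa^*$ such that $\|V_{\kappa^*}\|\le\mathrm{poly}$ and, from every live state,*
$$\mathbb P\Big(\sum_{t<T^*}\kappa^*(Z_t)>\eta\Big)\le O(\log^2H)\,(4/5)^j,$$
*where $\kappa^*(\dagger)=0$.*

*Proof.* Both $V_\kappa$ and $\tilde V_\kappa$ are expectations of $D$ at a random time. By Lemma 4, both are at least $-b$.

Let $Q$ be the follower's transition matrix restricted to live states. For two choices $\kappa$ and $\kappa'$, subtracting their Bellman equations gives
$$V_{\kappa'}-V_\kappa=\big(I-\gamma\,\mathrm{diag}(1-\kappa')Q\big)^{-1}\big[(\kappa-\kappa')\tilde V_\kappa\big]. \tag{8}$$
The inverse is nonnegative. It maps $\kappa'$ to a vector at most $\mathbf 1$, because $(I-\gamma\,\mathrm{diag}(1-\kappa')Q)\mathbf 1\ge\kappa'$. In particular,
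$$\kappa'\ge\kappa\quad\Longrightarrow\quad V_{\kappa'}\le V_\kappa+b. \tag{9}$$

**Part 1: The procedure.** Start with $\kappa\equiv1/H$. In each round, compute $\hat V$ within $1$ of $V_\kappa$ and put $M=1+\max\hat V$. If $M\le16b$, stop. Otherwise replace $\kappa$ by $\min\{1,2\kappa\}$ on the set $\mathcal A=\{\hat V>M/2\}$.

A state with $\kappa=1$ has $V_\kappa=0$. Each state therefore belongs to $\mathcal A$ in at most $\lceil\log_2H\rceil$ rounds.

Consider $\lceil\log_2H\rceil+1$ consecutive rounds, the first of which has $M=M_0>16b$. By (9), all later values of $M$ are at most $M_0+2b$. Each state is outside $\mathcal A$ in one of these rounds, and its value in that round is at most $M_0/2+b+1$. By (9) again, after these rounds
$$M\le M_0/2+3b\le\tfrac{11}{16}M_0.$$
Initially $M\le bH+2$. So the number of rounds is $n_1=O(\log^2H)$. At the end, $\|V_\kappa\|\le16b$ and $\|\tilde V_\kappa\|\le17b$.

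**Part 2: The stopping probability added in one round.** Fix a round with data $\kappa,M,\mathcal A$, and start the follower at $z\in\mathcal A$. Let $\sigma$ be the first $t$ with $D_t>b$. By the Markov property,
$$M/2-1<V_\kappa(z)\le2b+M\,\mathbb P_z(\sigma<\infty,\ \sigma\le\zeta).$$
Since $M>16b$, the last probability exceeds $1/4$. It equals $\mathbb E_z\big[\mathbb 1\{\sigma<\infty\}\prod_{t<\sigma}(1-\kappa(Z_t))\big]$. Consequently
$$\mathbb P_z\Big(\sigma<\infty,\ \sum_{t<\sigma}\kappa(Z_t)\le3\Big)\ge\frac14-e^{-3}\ge\frac15 .$$

Now start anywhere, and suppose $Z_t\in\mathcal A$ at a time $t<T^*$. If the event just displayed occurs for the path from time $t$, then $D$ rises by more than $\gamma^tb\ge b/8$. It thus leaves $[1-b/8,1]$. So, with conditional probability at least $1/5$, the remaining sum of $\kappa$ before $T^*$ is at most $3$.

From any time we may wait for the next visit to $\mathcal A$. Lemma 1, with $a_0=3$ and $b_0=1$, then gives
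$$\mathbb P\Big(\sum_{t<T^*}(\kappa\mathbb 1_{\mathcal A})(Z_t)>4j\Big)\le(4/5)^j .$$

**Part 3: Thinning.** The final $\kappa$ is at most $1/H$ plus the sum of the functions $\kappa\mathbb 1_{\mathcal A}$ over all rounds. Outside an event of probability $n_1(4/5)^j$, it therefore satisfies
$$\sum_{t<T^*}\kappa(Z_t)\le n_2:=3+4jn_1.$$
Put $\kappa^*=\eta\kappa/n_2$. By (8), $\|V_{\kappa^*}\|\le B_0:=16b+17b\,n_2/\eta$. □

From now on the coins use $\kappa^*$, and $V=V_{\kappa^*}$. The *stopped follower* $\bar Z_t$ equals $Z_t$ for $t\le\zeta$ and equals $\dagger$ afterwards. It is a Markov chain with hops $\bar d_t=d_t\mathbb 1\{t\le\zeta\}$ and displacement $\bar D_t=D_{t\wedge\zeta}$. Its value innovations are
$$N_t=\bar d_t+V(\bar Z_t)-\mathbb E\big[\bar d_t+V(\bar Z_t)\mid\bar Z_{t-1}\big].$$
The conditional expectation equals $V(\bar Z_{t-1})/\gamma$. Telescoping gives
$$\bar D_T=V(Z_0)-\gamma^TV(\bar Z_T)+\sum_{t=1}^T\gamma^tN_t. \tag{10}$$

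**Lemma 6.** *Let $B=50B_0$. From every initial state, $|N_t|\le B$ and $\mathbb E\sum_t\gamma^{2t}N_t^2\le B^2$. For any deterministic weights with $|g_t|\le\gamma^t$,*
$$\mathbb P\Big(\sup_T\Big|\sum_{t\le T}g_tN_t\Big|>3Bj\Big)\le2(4/5)^j .$$

*Proof.* We have $|N_t|\le2(b+B_0)\le B$.

Let $\sigma$ be the first $t$ with $\bar D_t>6B_0$. Optional stopping in (10) gives $\mathbb E\bar D_\sigma\le2B_0$. Lemma 4 gives $\mathbb E\bar D_\sigma\ge6B_0\,\mathbb P(\sigma<\infty)-b$. Hence $\mathbb P(\sigma<\infty)\le1/2$ from every state.

By Lemma 1, $\mathbb E(\sup_t\bar D_t)^2\le45(7B_0)^2$. Together with Lemma 4 and (10), this gives
$$\mathbb E\sum_t\gamma^{2t}N_t^2=\mathrm{Var}(\bar D_\infty)\le45\,(49B_0^2+b^2)\le B^2 .$$

By Kolmogorov's inequality, from any time on, the weighted sum moves by more than $2B$ with conditional probability at most $1/4$. Apply Lemma 1 to this sum and to its negative. □

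### B.4 A REPRESENTATION OF THE REFINED WINDOW MASSES

**The clock.** We replace $\gamma^t$ by a random discount that changes only $\mathrm{poly}$ times. Put
$$\alpha=\frac{\eta}{256Bj},\quad \chi=\frac{\alpha^2}{7j},\quad \lambda=\log\frac1\gamma,\quad q=\min\Big\{1,\frac\lambda\chi\Big\},\quad\beta=\gamma^{1/q}=e^{-\max\{\lambda,\chi\}}.$$
Let $k$ be the least integer with $\beta^k\le1/2$, and put $\rho=\beta^k$. Then $k\le\lceil1/\chi\rceil$, $\rho\in(1/4,1/2]$ and $1-q\le\gamma^2$.

At each time $t\ge1$ the clock ticks with probability $q$, independently of everything else. Let $J_t$ count the ticks up to time $t$. Put $\Gamma_t=\beta^{J_t}$, and let $\tau$ be the time of the $k$-th tick, so that $\Gamma_\tau=\rho$.

With probability at least $1-2e^{-j}$,
$$|\log(\Gamma_t/\gamma^t)|\le\alpha\qquad\text{for all }t\le\tau. \tag{11}$$
This is trivial if $q=1$. Otherwise $\log(\Gamma_t/\gamma^t)=-\chi(J_t-qt)$. Let $t_1=\lceil2/\lambda\rceil$, so that $qt_1\le3/\chi$. Freedman's inequality gives the bound for all $t\le t_1$ with the stated probability. On that event $\Gamma_{t_1}\le e^{\alpha-2}<\rho$, so $\tau\le t_1$.

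Under (11) we have $\gamma^\tau\ge1/8$, and $|\Gamma_t-\gamma^t|\le2\alpha\gamma^t$ for $t\le\tau$.

**The estimator.** For a live state $z=(s,c,a)$, put $v(z)=c+V(z)$. Let $W=82Bj$. Let $f_z$ be the $W$-periodic function that equals $f(s,v(z)+y)$ for $y\in[-W/2,W/2)$. Put $f_\dagger=0$.

Fix $(s,x)$, and let $c_0$ be the largest grid point not exceeding $x$. If $f(s,x)<\eta L(s,c_0)$, set $U=0$. Otherwise start the follower at $Z_0=(s,c_0,L(s,c_0))$ and set
$$U=f_{\bar Z_\tau}(\tilde Y+\Xi),\qquad \tilde Y=\frac1\rho\Big(x-v(Z_0)-\sum_{t\le\tau}\Gamma_tN_t\Big). \tag{12}$$
Here $\Xi$ is an independent centered Gaussian with standard deviation $\varsigma=\eta/(4\sqrt j)$. In both cases $U\in[0,1]$.

**Lemma 7.** *For all $(s,x)$,*
$$K^-_{\nu+(\ell+2)\eta,\,\rho}(s,x)-(\nu+\ell\eta)\delta-\frac{\eta\delta}4\ \le\ \mathbb EU\ \le\ K^+_{\nu+\eta,\,\rho}(s,x)+\frac{\eta\delta}4 .$$

*Proof.* Put $X_t=(x-R_t)/\gamma^t$. By the Markov property, the following processes are bounded martingales:
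$$G^\pm_t=K^\pm_{\nu+\eta,\ \rho\gamma^{-t}}(S_t,X_t)=\mathbb E\Big[k^\pm_{\nu+\eta}\Big(\frac{R-x}\rho\Big)\,\Big|\,\mathcal F_t\Big],\qquad F(S_t,X_t)=\mathbb P(R\le x\mid\mathcal F_t).$$
Let $M_t=\max_{l\le t}(\delta+F(S_l,X_l))\in[\delta,2]$. Integrating Doob's inequality gives
$$\mathbb EM_\infty\le M_0\big(1+\log(2/M_0)\big)\le\ell M_0.$$

The definition of the kernels gives, for every $u$,
$$(1-\eta)k^-_{\nu+\eta}(u)-\eta\ell\,\mathbb 1\{u\le0\}\ge k^-_{\nu+(\ell+2)\eta}(u).$$
Since $M_0=\delta+F(s,x)$, the lower bound of the lemma will follow from
$$\mathbb EU\ge(1-\eta)\big(G_0^--\nu\delta-\eta\ell M_0\big)-\eta\delta/4. \tag{13}$$

Suppose first that $f(s,x)<\eta L(s,c_0)$. By Lemma 3, (2) and (4), we have $G_0^-\le f(s,x)+\nu\delta\le\eta M_0+\nu\delta$. So (13) holds, and the upper bound is trivial. We now treat the other case.

**Part 1: Good events.** Let $\mathcal E_1$ be the event on which (11) holds and
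$$\inf_tD_t\ge1-b/8,\qquad \sum_{t<T^*}\kappa^*(Z_t)\le\eta.$$
It depends only on the trajectory $\{S_t\}$ and the clock. Let $\mathcal E_2$ be the event on which
$$\Big|\sum_{t\le\tau}\gamma^tN_t\Big|\le3Bj,\qquad\Big|\sum_{t\le\tau}(\Gamma_t-\gamma^t)N_t\Big|\le6\alpha Bj,\qquad|\Xi|\le\frac\eta4 .$$
Apply Lemmas 4 and 5, and apply Lemma 6 conditionally on a clock satisfying (11). The probability that $\mathcal E_1\cap\mathcal E_2$ fails is $O(\log^2H)(4/5)^j$. This is at most $\eta\delta/4$ when $C_*$ is large.

**Part 2: The estimator reads $f$ near the true position.** Suppose that $\mathcal E_1\cap\mathcal E_2$ holds and that $\bar Z_\tau$ is live. By (7) and (10),
$$X_\tau=v(\bar Z_\tau)+Y,\qquad Y=\gamma^{-\tau}\Big(x-v(Z_0)-\sum_{t\le\tau}\gamma^tN_t\Big).$$
The bracket is at most $5Bj$ in absolute value, so $|Y|\le40Bj$. Also $|\rho^{-1}-\gamma^{-\tau}|\le8\alpha$. Therefore
$$|\tilde Y-Y|\le4\cdot6\alpha Bj+8\alpha\cdot5Bj=\eta/4 .$$
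In particular $|\tilde Y+\Xi|<W/2$, and $U=f(S_\tau,X_\tau+y)$ for some $|y|\le\eta/2$. Since $|\rho\gamma^{-\tau}-1|\le\eta/8$, Lemma 3 and (2) give
$$G^-_\tau-\nu\delta\le U\le G^+_\tau. \tag{14}$$

If $\bar Z_\tau=\dagger$, then $U=0\le G^+_\tau$. The clock is independent of the trajectory, so $\mathbb EG_\tau^+=G_0^+$. This proves the upper bound.

**Part 3: The follower stays live while it is needed.** Let $\sigma$ be the first $t$ with $f(S_t,X_t)<\eta M_t$. We claim that on $\mathcal E_1$, for every $t\le\tau$ with $t<\sigma$, the state $Z_t$ is live and $c_t\le X_t$.

This holds at $t=0$. Suppose it holds before time $t$, and let $c^\circ$ be the largest grid point not exceeding $X_t$. We have $a_{t-1}=\max_{l<t}L(S_l,c_l)$. By (4) and the induction hypothesis, $a_{t-1}$ and $L(S_t,c^\circ)$ are both at most $M_t$. Moreover,
$$f(S_t,c^\circ)=f(S_t,X_t)\ge\eta M_t,\qquad c^\circ\ge X_t-1\ge\tilde c-1.$$
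So $c^\circ$ satisfies (6), and $c'\le c^\circ\le X_t$. By (7),
$$c'-\tilde c\le X_t-\tilde c=\gamma^{-t}(x-c_0-D_{t-1})\le8\cdot\frac b8=b.$$
This proves the claim. For these $t$, (7) also gives $D_t\le x-c_0<1$, so $t<T^*$.

**Part 4: The lower bound.** Define
$$U'=(G^-_\tau-\nu\delta)_+\,\mathbb 1\{\sigma>\tau\}\,\mathbb 1_{\mathcal E_1}\in[0,1].$$
This variable depends only on the trajectory and the clock. On $\mathcal E_1\cap\{\sigma>\tau\}$, Part 3 shows that $Z_\tau$ is live and $\tau<T^*$. Given the trajectory and the clock, $\bar Z_\tau$ is then live with probability
$$\prod_{t<\tau}\big(1-\kappa^*(Z_t)\big)\ge1-\eta.$$
By (14),
$$\mathbb EU\ge(1-\eta)\,\mathbb EU'-\mathbb P(\mathcal E_1\setminus\mathcal E_2). \tag{15}$$

On $\mathcal E_1\cap\{\sigma\le\tau\}$, both parts of Lemma 3 and then (2) give
$$G^-_\sigma\le K^-_{\nu+\eta,\ \rho\gamma^{-\tau}}(S_\sigma,X_\sigma)\le f(S_\sigma,X_\sigma)+\nu\delta\le\eta M_\infty+\nu\delta .$$
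So in every case
$$U'\ge G^-_{\sigma\wedge\tau}-\nu\delta-\eta M_\infty-\mathbb 1_{\mathcal E_1^c}.$$
Optional stopping, conditionally on $\tau$, gives $\mathbb EG^-_{\sigma\wedge\tau}=G_0^-$. Taking expectations and substituting into (15) proves (13). □

### B.5 PROOF OF PROPOSITION 1

**Part 1: Computing $\mathbb EU$.** Let $\omega_n=2\pi n/W$, and let $\hat f_z(n)$ be the Fourier coefficients of $f_z$. They have modulus at most $1$. Each can be computed in $\mathrm{poly}$ operations, because $f_z$ has $\mathrm{poly}$ steps per period. Averaging (12) over $\Xi$ gives the absolutely convergent series
$$\mathbb EU=\sum_{n\in\mathbb Z}e^{-\varsigma^2\omega_n^2/2}\;e^{i\omega_n(x-v(Z_0))/\rho}\;\psi_{n,0}(Z_0), \tag{16}$$
where
$$\psi_{n,0}(z)=\mathbb E_z\Big[\hat f_{\bar Z_\tau}(n)\exp\Big(-\frac{i\omega_n}{\rho}\sum_{t\le\tau}\Gamma_tN_t\Big)\Big].$$
Since $W/\varsigma\le\mathrm{poly}$, the terms with $|n|$ above some $\mathrm{poly}$ bound contribute at most $\eta\delta/12$ in total. We discard them.

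Let $\psi_{n,l}$ be the same expectation when the tick count starts at $l$. Put $\theta_l=-\omega_n\beta^l/\rho$. Then $\psi_{n,k}(z)=\hat f_z(n)$, and for $l<k$,
$$\psi_{n,l}(z)=q\,\mathbb E_z\big[e^{i\theta_{l+1}N_1}\psi_{n,l+1}(\bar Z_1)\big]+(1-q)\,\mathbb E_z\big[e^{i\theta_lN_1}\psi_{n,l}(\bar Z_1)\big].$$
By Lemma 6 and $1-q\le\gamma^2$, Lemma 2 applies to each of these equations. The linear map $\psi_{n,l+1}\mapsto\psi_{n,l}$ has norm at most $1$, so the errors of the $k$ solves at most add up.

The quantities $k$, $B$ and $|\theta_l|$ are all bounded by $\mathrm{poly}$. Thus $\mathrm{poly}$ exact policy evaluations of size $m\cdot\mathrm{poly}$ determine the retained part of (16) within $\eta\delta/12$. The same evaluations serve all pairs $(s,x)$.

**Part 2: Inexact evaluations.** Lemma 5 already allows for errors. Once $\kappa^*$ is fixed, the computation of $V$, of $N$, of the coefficients $\hat f_z(n)$ and of (16) is a fixed sequence of $\mathrm{poly}$ vector operations. Each operation is a policy evaluation, a product with a matrix, or an explicit entrywise formula.

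Every exact intermediate value is bounded by $\exp(\mathrm{poly})$. Within distance $1$ of these values, each operation is $\exp(\mathrm{poly})$-Lipschitz in the sup-norm. To see this for the solves, note that in Lemma 2 we have $p\in(0,1]$ for any perturbed $N$. So $A_0$ remains a valid input and $\|(I-A_0)^{-1}\|\le H$. For the coefficients $\hat f_z(n)$, note that changing $V(z)$ only translates a bounded function with $\mathrm{poly}$ steps.

A product of $\mathrm{poly}$ such Lipschitz constants is again $\exp(\mathrm{poly})$. Evaluations of accuracy $\exp(-\mathrm{poly})$ therefore change the result by at most $\eta\delta/12$. We obtain a number $\hat U(s,x)$ within $\eta\delta/4$ of $\mathbb EU$.

**Part 3: The new window masses.** At each point $x$ of the new grid $(\eta\rho/2)\mathbb Z$, put
$$f'(s,x)=\big(\hat U(s,x)-\eta\delta/2\big)_+,$$
with $f'(s,x)=0$ when $U$ was set to $0$. Extend $f'$ to be constant on cells.

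Lemma 7 gives (2) at the grid points, at scale $\rho$ and with error $\nu+(\ell+2)\eta$. Lemma 3 extends it to all $x$ with error $\nu'$.

Nonzero values occur only in old cells whose left endpoint belongs to a live state. Each old cell contains at most four new grid points. Lemma 4 therefore bounds the size of $f'$, independently of the size of $f$.

**Part 4: The new distribution function.** Define $\tilde F$ by
$$\tilde F\big(s,\,x+(1+\nu')\rho\big)=f'(s,x)+\int_0^1\hat F\big(s,\,x-(2+\nu'-t)\rho\big)\,dt .$$
Write $u=(R-x)/\rho$. Replacing $\hat F$ by $F$ turns the integral into $\mathbb E_s[1-\varphi(u+\nu')]$. Since
$$k^+_{\nu'}(u)+1-\varphi(u+\nu')=\mathbb 1\{u\le1+\nu'\},$$
we get $\tilde F\le F$.

For the lower bound, note that $2\nu\le8\nu'\rho$. By (3), the integral is at least $(1-\mu)\,\mathbb E_s[1-\varphi(u+9\nu')]-\mu\delta$. Pointwise,
$$k^-_{\nu'}(u)+(1-\mu)\big(1-\varphi(u+9\nu')\big)\ge(1-\mu-10\nu')\,\mathbb 1\{u\le1-\nu'\}.$$
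Hence, for all $x$,
$$\tilde F(s,x)\ge(1-\mu-10\nu')F(s,x-2\nu'\rho)-(\mu+\nu')\delta .$$

The function $\tilde F(s,\cdot)$ is piecewise linear with $\mathrm{poly}$ pieces. Take its running supremum, which remains at most $F$. Then round it down to the set $\{0\}\cup\{\eta\delta(1+\eta)^l:l\ge0\}$. The result has $O(\eta^{-1}\log\frac1{\eta\delta})$ steps and is at least $(1-\eta)\tilde F-\eta\delta$. Since $\eta\le\nu'$, it satisfies (3) at scale $\rho$ with errors $(\nu',\mu+11\nu')$. □

### B.6 PROOF OF THEOREM 1

Take $w_0=2H/\eta$. Put $\hat F(s,x)=\mathbb 1\{x\ge H\}$ and $f(s,x)=k_0^+(-c/w_0)$, where $c$ is the largest grid point not exceeding $x$.

We have $k_0^+=k_0^-$ and $|R|\le H=\eta w_0/2$. Two applications of the pointwise inequalities in the proof of Lemma 3 give (2) with $\nu=2\eta$. Since $2\nu w_0=8H$, (3) holds with $\mu=0$. So $(f,\hat F)$ is a sketch at scale $w_0$.

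Apply Proposition 1 a total of $n=\lceil\log_2(w_0/h)\rceil=O(\Lambda+\log(1/c_*))$ times. Throughout,
$$\nu\le2\eta+n(\ell+3)\eta,\qquad\mu\le11n\big(2\eta+n(\ell+3)\eta\big)=O\big(c_*\log^2(1/c_*)\big)\,\varepsilon .$$
For small $c_*$ this gives $\nu\le1/4$ and $\mu\le\varepsilon$, so every application is valid. The final scale is at most $h$, and (3) then implies (1). □

### B.7 PROOF OF THEOREM 2

We use Theorem 2 of Ahmadinejad et al. [2019], with its subroutine for diagonally dominant systems supplied by Cohen et al. [2018]. Together they give the following statement.

*Let $A\ge0$ be an $n\times n$ matrix with $m'$ nonzero entries and spectral radius below $1$. Let $K$ bound the $\ell_1$ and $\ell_\infty$ operator norms of $(I-A)^{-1}$. A randomized algorithm runs in time $(m'+n)\log^{O(1)}(nK/\xi')$ and, with probability at least $1/2$, returns $y$ with $\|g-(I-A)y\|_2\le\xi'\|g\|_2$.*

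For a policy evaluation we may take $K=nH$. Choose $\xi'=\xi/(H\sqrt n)$. The residual bound then implies $\|y-(I-A)^{-1}g\|\le\xi\|g\|$. The residual can be checked in linear time, so we repeat the solver until the check succeeds.

Since $\log(1/\xi)\le\mathrm{poly}$, each evaluation in Theorem 1 takes expected time $m\cdot\mathrm{poly}\cdot\log^{O(1)}(2m)$. □

### B.8 PROOF OF COROLLARY 1

Apply Theorem 2 with parameters $(\varepsilon/2,\ \varepsilon\delta/4,\ h)$. Fix $s$ and put
$$p^-(x)=\frac{\lim_{y\uparrow x+h}\hat F(s,y)+\varepsilon\delta/4}{1-\varepsilon/2}.$$
By (1),
$$p^-(x)\ge\mathbb P_s(R<x),\qquad p^-(x-h)\le\frac{\mathbb P_s(R<x)+\varepsilon\delta/4}{1-\varepsilon/2}.$$
The same construction for $-R$ gives a function $p^+$ with the mirrored bounds for $\mathbb P_s(R>x)$.

Let $x_s$ be the largest $x$ with $p^-(x)\le\delta$. Let $I_s$ be a shortest interval $[x,x']$ with $p^-(x)+p^+(x')\le\delta$. Both are found by examining the $\mathrm{poly}$ jump points, and both have the required coverage.

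If $\mathbb P_s(R\notin[x,x'])\le(1-\varepsilon)\delta$, then
$$p^-(x-h)+p^+(x'+h)\le\frac{(1-\varepsilon)\delta+\varepsilon\delta/2}{1-\varepsilon/2}=\delta .$$
Hence $|I_s|\le x'-x+2h$. Likewise, $\mathbb P_s(R<x)\le(1-\varepsilon)\delta$ implies $p^-(x-h)\le\delta$, and so $x_s\ge x-h$. □

### B.9 PROOF OF COROLLARY 2

Use the chain on pairs $(s,t)$ with $0\le t\le T$, in which the states $(s,T)$ are absorbing. It has at most $m(T+1)$ transitions. If the absorbing states have reward $0$, its return from $(s,0)$ is $R_T$. If they have reward $(1-\gamma)V^\pi(s)\in[-1,1]$, its return is $R_T+\gamma^TV^\pi(S_T)$. □
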